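# HOW MANY MULTIPLIERS ARE NEEDED TO REMOVE THE COUPLING CONSTRAINTS OF A GENERALIZED SEMI-INFINITE MIN-MAX PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian transformations of a generalized semi-infinite min-max problem spend one multiplier on each coupling constraint that they remove. We find the optimal rate of exchange for reformulations whose data are convex in the design variable and whose objective is semicontinuous and quasiconvex in the multipliers. Consider the problems on a polytope with continuous data, a compact index space, a continuous objective and coupling of rank at most $\nu$. All of them can be reformulated to any accuracy with $k$ multipliers and $s$ coupling constraints if and only if $(k+1)(s+1)\ge\nu+1$. For jointly convex data the condition is $(k+1)s\ge\nu$. The same conditions govern exact reformulation if unbounded index sets are admitted. A problem with a single coupling constraint can need as many multipliers as it has design variables to become an ordinary one. The main lower bound rests on a sharp vanishing theorem for the homology of level sets.

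AMS Mathematics Subject Classification: 90C34, 90C26, 90C47.

Key words and phrases: Generalized semi-infinite min-max programming, augmented Lagrangian functions, coupling constraints, topology of level sets

## 1. Introduction

This paper concerns the problem

$$(P)\qquad \min_{x\in X}\psi(x),\qquad \psi(x)=\sup_{y\in Z(x)}\phi(x,y), \tag{1}$$

with the moving index set

$$Z(x)=\{y\in Y\mid f^j(x,y)\le0,\ j=1,\dots,r\}. \tag{2}$$

Here $X\subset R^n$ and $Y\subset R^m$ are fixed, and superscripts indicate components. We call the $r$ inequalities in (2) the *coupling constraints*. If $r=0$, then (P) is an ordinary semi-infinite min-max problem. We say that (P) has *convex data* if $\phi$ and all $-f^j$ are convex in $x$. In that case the coupling constraints are the only source of nonconvexity of $\psi$.

Much work on (P) aims at removing these constraints. Royset, Polak and Der Kiureghian [11] use a nonsmooth exact penalty. Polak and Royset [10] use a quadratic augmented Lagrangian and treat its $r$ multipliers and its penalty parameter as new design variables. Zhang, Liu and Wang [15] extend this to the Lagrangians of [12], and give conditions for exactness that allow unbounded index sets and several lower-level maximizers. For concave lower-level problems, ordinary duality is used in [4, 13].

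Each of these Lagrangians has one multiplier per constraint. We ask how many multipliers any transformation needs, and how many can be saved if a few coupling constraints may remain. We do not know of an earlier answer to either question.

We compare reformulations that have convex data and whose objective is semicontinuous and quasiconvex in the multipliers (Definition 2). The original problem has a polytope $X$, a compact $Y$, and continuous $\phi$, $f$ and $\psi$ (Assumption 1). Its *rank* is the number of linear forms of $x$ that carry the coupling and any nonconvexity of $\phi$ in $x$. The rank is at most $n$. It is at most $r$ if $\phi$ is convex in $x$ and $x$ only shifts the right-hand sides in (2) affinely. Our results are the following.

1. All problems of rank at most $\nu\le n$ can be reformulated to any accuracy with $k$ multipliers and $s$ coupling constraints if and only if
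$$(k+1)(s+1)\ge\nu+1 .$$
For jointly convex reformulations the condition is $(k+1)s\ge\nu$ (Theorem 5). Thus $r\le n$ right-hand side constraints can be reduced to $s<r$ constraints with $\lfloor r/(s+1)\rfloor$ multipliers, instead of $r-s$, and in general with no fewer. About half of the $r$ classical multipliers are spent on the last constraint.

2. There is a problem with one coupling constraint and data affine in $x$ whose reformulation as an ordinary problem needs $n$ multipliers (Theorem 6).

3. For convex data, the strict level sets of $\psi$ have no reduced homology in degrees $n-\lfloor n/(r+1)\rfloor$ and higher, and this bound is sharp (Theorem 3). The resulting lower bound on $k$ also holds for exact smooth reformulations without convexity in $x$, under compactness and exact penalty assumptions (Theorem 7).

Our construction is explicit. Its approximate form has a compact index set. Its exact form has the same local and global solutions as (P), but it has an unbounded index set and takes the value $+\infty$. These are results on representation, and we claim no faster algorithm.

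Several ideas come from elsewhere. Replacing a concave quadratic term by new variables is standard in d.c. programming [14]. Intersections of short disjunctions occur in mixed-integer modelling [5], and their critical point theory is developed in [6] and, for generalized semi-infinite programs, in [7]. The number $n-\lfloor n/q\rfloor$ and the Mayer–Vietoris argument of Lemma 1 have counterparts for $q$-convex domains with corners in complex analysis [3, 9]. The product $(k+1)(s+1)$ appears in the study of Urysohn width [1]. Theorem 6 adapts the van Kampen–Flores argument (see [8]).

Section 2 constructs the Lagrangian and the equivalent problem. Section 3 studies level sets. Section 4 proves that the number of multipliers cannot be lowered.

## 2. Augmented Lagrangian function and equivalent problem

**Assumption 1.**

*(i) $X$ is a convex polytope of dimension $n\ge1$, $Y$ is compact, and $\phi$ and $f$ are continuous.*

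*(ii) $Z(x)\ne\emptyset$ for all $x\in X$, and $\psi$ is continuous on $X$.*

**Definition 1.** Problem (P) has *rank at most $\nu$* if there are an affine map $a:R^n\to R^\nu$ and continuous functions $\phi_0,f_0$, with $\phi_0$ convex in its first argument, such that

$$\phi(x,y)=\phi_0(x,a(x),y),\qquad f(x,y)=f_0(a(x),y).$$

Taking $a(x)=x$ and $\phi_0(x,\xi,y)=\phi(\xi,y)$ shows that every problem has rank at most $n$.

Now let $k,s\ge0$ be integers, let $\Lambda\subset R^k$ be nonempty and convex, and let $W$ be a set. Let $\bar\phi:X\times\Lambda\times W\to R$ and $\bar f:X\times\Lambda\times W\to R^s$ be continuous in $(x,\lambda)$. Put

$$\bar\psi(x,\lambda)=\sup_{w\in W}\{\bar\phi(x,\lambda,w)\mid \bar f(x,\lambda,w)\le0\}, \tag{3}$$

and consider

$$(P')\qquad\min_{(x,\lambda)\in X\times\Lambda}\bar\psi(x,\lambda).$$

**Definition 2.** $(P')$ is a *$(k,s)$-reformulation of (P) with error $\varepsilon\ge0$* if

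(i) $|\inf_{\lambda\in\Lambda}\bar\psi(x,\lambda)-\psi(x)|\le\varepsilon$ for all $x\in X$;

(ii) $\bar\phi$ and all $-\bar f^j$ are convex in $x$;

(iii) $\bar\psi(x,\cdot)$ is quasiconvex for each $x$;

(iv) either $\bar\psi$ is upper semicontinuous in $x$, or $\Lambda$ is compact and $\bar\psi$ is lower semicontinuous.

It is *exact* if $\varepsilon=0$, and *jointly convex* if (ii) holds in the pair $(x,\lambda)$.

Some restriction like (ii) is needed, since otherwise the single constraint $\|x-\xi\|^2\le0$ represents every function. Property (iii) holds for Lagrangian and augmented Lagrangian dual functions, which are convex in $\lambda$. The first alternative in (iv) holds whenever $W$ is compact and the data are continuous. For example, suppose that (P) has convex data and that its lower level is a convex program. Dualizing $r-s$ constraints then gives an exact $(r-s,s)$-reformulation.

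We use two conditions on the integers $k,s,\nu$.

**Condition (A).** $(k+1)(s+1)\ge\nu+1$.

**Condition (B).** $(k+1)s\ge\nu$.

Condition (B) implies Condition (A).

Let (P) satisfy Assumption 1 and have rank at most $\nu$, and let Condition (A) hold, so that $\nu\le k(s+1)+s$. Rescale and translate $a$, and append components identically equal to 1, so that

$$a(X)\subset[1,2]^{k(s+1)+s}.$$

Split $a$ into blocks $a_0=(a_0^1,\dots,a_0^s)$ and $a_i=(a_i^0,\dots,a_i^s)$, $i=1,\dots,k$, and split vectors $\xi\in a(X)$ in the same way. Under Condition (B) at least $k$ components have been appended, and we then arrange that $a_i^0\equiv1$ for $i=1,\dots,k$. Define

$$Q^i(x)=\frac{\|a_i(x)\|^2}{a_i^0(x)},\qquad \Lambda=[0,4(s+1)]^k,\qquad t_0=\min_X\psi,\qquad t_1=\max_X\psi .$$

Then $Q(x)\in\Lambda$ for $x\in X$. Let $W$ be the disjoint union of

$$W_0=\{(\xi,y)\in a(X)\times Y\mid f_0(\xi,y)\le0\}$$

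and $k$ copies $W_1,\dots,W_k$ of $[\frac12,2]^s$. Fix $c,M>0$. For $w=(\xi,y)\in W_0$ and $j=1,\dots,s$, set

$$\begin{aligned}
\bar\phi&=\phi_0(x,\xi,y)-c\sum_{i=1}^k\Big(\lambda^ia_i^0(x)-2\langle\xi_i,a_i(x)\rangle+\|\xi_i\|^2\Big)-c\sum_{l=1}^s\big(\xi_0^l-a_0^l(x)\big),\\
\bar f^j&=a_0^j(x)-\xi_0^j .
\end{aligned}\tag{4}$$

For $w=\eta\in W_i$, $i\ge1$, set

$$\bar\phi=t_0+M\big(\lambda^i-a_i^0(x)(1+\|\eta\|^2)\big),\qquad \bar f^j=a_i^j(x)-\eta^ja_i^0(x). \tag{5}$$

Formula (4) penalizes the equation $\xi=a(x)$, with the concave term $-c\|a_i(x)\|^2$ replaced by a multiplier term. Formula (5) keeps the multiplier from growing beyond its correct value. The saving arises because each of the $k+1$ parts of $W$ can use the $s$ coupling constraints for a different block.

Finally, put

$$\delta(c)=\max\{\phi_0(x,\xi,y)-c\|\xi-a(x)\|^2-\psi(x)\mid x\in X,\ (\xi,y)\in W_0\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds, that (P) has rank at most $\nu$, and that Condition (A) holds. Then (4) and (5) define a $(k,s)$-reformulation with compact index set and error*

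$$\max\{\delta(c),\ 2kc(t_1-t_0)/M\},$$

*and $\delta(c)\to0$ as $c\to\infty$. Under Condition (B) it is jointly convex.*

*Proof.* The functions $\bar f^j$ are affine in $x$ and independent of $\lambda$. The function $\bar\phi$ is convex in $x$ and affine in $\lambda$, and it is jointly convex if all $a_i^0\equiv1$. The set $W$ is compact and the data are continuous. This gives (ii)–(iv) of Definition 2.

On $W_i$, $i\ge1$, the constrained maximum is attained at $\eta^j=a_i^j(x)/a_i^0(x)$ and equals $t_0+M(\lambda^i-Q^i(x))$. Completing the squares in (4), we obtain

$$\bar\psi(x,\lambda)=\max\Big\{\psi_c(x)-c\sum_{i=1}^ka_i^0(x)\big(\lambda^i-Q^i(x)\big),\ \ t_0+M\max_{1\le i\le k}\big(\lambda^i-Q^i(x)\big)\Big\}, \tag{6}$$

where the second entry is absent if $k=0$, and

$$\psi_c(x)=\max_{(\xi,y)\in W_0}\Big\{\phi_0(x,\xi,y)-c\sum_{i=1}^k\|\xi_i-a_i(x)\|^2-c\|\xi_0-a_0(x)\|_1\ \Big|\ \xi_0\ge a_0(x)\Big\}.$$

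The choice $\xi=a(x)$ gives $\psi_c\ge\psi$. All components of $\xi-a(x)$ lie in $[-1,1]$, so the penalty is at least $c\|\xi-a(x)\|^2$. Hence

$$\psi\le\psi_c\le\psi+\delta(c). \tag{7}$$

In particular, $\bar\psi(x,Q(x))\le\psi(x)+\delta(c)$.

Let $\lambda\in\Lambda$ be arbitrary. If $\lambda^i-Q^i(x)\ge(t_1-t_0)/M$ for some $i$, the second entry in (6) is at least $t_1\ge\psi(x)$. Otherwise the first entry is at least $\psi(x)-2kc(t_1-t_0)/M$. This proves the error bound.

The function $\delta$ is nonnegative and nonincreasing. As $c\to\infty$, the maximizers in its definition therefore satisfy $\xi-a(x)\to0$. At each of their limit points we have $y\in Z(x)$, and so $\phi_0(x,\xi,y)\le\psi(x)$. By continuity, $\delta(c)\to0$. ∎

If $\phi_0(x,\xi,y)\le\psi(x)+L\|\xi-a(x)\|$ on $X\times W_0$, then $\delta(c)\le L^2/(4c)$. If $Y$ is convex, $\phi_0$ is concave in $(\xi,y)$ and $f_0$ is convex, then (6) is evaluated by solving one convex program.

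We obtain an equivalent problem by moving the penalty parameter into the index.

**Theorem 2.** *Under the hypotheses of Theorem 1, (P) has an exact $(k,s)$-reformulation with index set $W\times[1,\infty)$. It is jointly convex under Condition (B). The map $x\mapsto(x,Q(x))$ is a bijection from the local (global) minimizers of (P) onto the local (global) minimizers of $(P')$ of finite value.*

*Proof.* For the index $(w,c)$ use (4) and (5) with $M=c$, and subtract $\delta(c)$ from $\bar\phi$ in (4). We take the supremum over $c$ in the correspondingly modified formula (6).

If some $\lambda^i>Q^i(x)$, the second entry tends to $+\infty$. If $\lambda\le Q(x)$ and $\lambda\ne Q(x)$, the first entry does. If $\lambda=Q(x)$, the supremum is $\psi(x)$, by (7) and $\delta(c)\to0$.

Thus $\bar\psi(x,\lambda)=\psi(x)$ on the graph of the continuous map $Q$, and $\bar\psi=+\infty$ elsewhere. This function is lower semicontinuous and quasiconvex in $\lambda$, and $\Lambda$ is compact. All assertions follow. ∎

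## 3. Level sets and a vanishing theorem

We write $\tilde H_j$ for reduced singular homology with integer coefficients, with $\tilde H_j(\emptyset)=0$ for $j\ge0$. Put

$$h(N,s)=N-\Big\lfloor\frac N{s+1}\Big\rfloor .$$

An *$s$-set* in $R^N$ is the intersection of a nonempty finite family of sets, each of which is a union of at most $s+1$ convex polytopes. Finite intersections of $s$-sets are $s$-sets.

**Lemma 1.** *If $C\subset R^N$ is an $s$-set, then $\tilde H_j(C)=0$ for all $j\ge h(N,s)$.*

*Proof.* We first claim the following for compact polyhedra $D_1,\dots,D_l$ and $j\ge0$. If

$$\tilde H_{j+|I|-1}\Big(\bigcup_{i\in I}D_i\Big)=0\quad\text{for all nonempty }I\subset\{1,\dots,l\}, \tag{8}$$

then $\tilde H_j(D_1\cap\dots\cap D_l)=0$.

This is clear if $l=1$ or if the intersection is empty. Otherwise put $D=D_1\cap\dots\cap D_{l-1}$ and consider the Mayer–Vietoris sequence

$$\tilde H_{j+1}(D\cup D_l)\to\tilde H_j(D\cap D_l)\to\tilde H_j(D)\oplus\tilde H_j(D_l).$$

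The right-hand group vanishes by induction on $l$. So does the left-hand group, because $D\cup D_l=\bigcap_{i<l}(D_i\cup D_l)$ and these $l-1$ sets satisfy (8) with $j+1$ in place of $j$. The claim follows.

Now let each $D_i$ be a union of at most $s+1$ convex polytopes. Put $e=\lfloor N/(s+1)\rfloor$, and let $j\ge N-e$ and $p=|I|$. We verify (8).

If $p>e$, then $j+p-1\ge N$, and a compact polyhedron in $R^N$ has no reduced homology in such degrees.

If $p\le e$, then $j\ge es\ge ps$, so $j+p-1\ge p(s+1)-1$. By the nerve theorem [8], the union in (8) is homotopy equivalent to a subcomplex of a simplex with $p(s+1)$ vertices. Such a subcomplex is either the whole simplex or has dimension at most $p(s+1)-2$. Hence (8) holds in this case too. ∎

A compact set $A\subset R^N$ is called *$s$-separated* from a point $z$ if there are $s+1$ affine functions that are all positive at $z$ and whose minimum is negative at every point of $A$.

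**Lemma 2.** *Let $D\subset R^N$ be compact and convex, and let $A\subset D$ be compact.*

*(i) Let $\Psi(z)=\sup_w\{u(z,w)\mid v^j(z,w)\le0,\ j=1,\dots,s\}$, where $u(\cdot,w)$ and $-v^j(\cdot,w)$ are continuous and convex on $D$. If $\Psi\le t$ on $A$, $z\in D$ and $\Psi(z)>t$, then $A$ is $s$-separated from $z$.*

*(ii) Let $D$ be a polytope, and let $A$ be $s$-separated from every point of a compact set $F\subset D$. Then some $s$-set $C\subset D\setminus F$ is a neighborhood of $A$ in $D$.*

*Proof.* (i) Choose $w$ with $v(z,w)\le0$ and $u(z,w)>t$. The $s+1$ convex functions $u(\cdot,w)-u(z,w)$ and $-v^j(\cdot,w)$ are nonnegative at $z$. Their minimum is negative on $A$, hence at most $-\alpha$ there for some $\alpha>0$. So $A$ is covered by $s+1$ compact convex sets that do not contain $z$. Separate each of them strictly from $z$.

(ii) For each $z\in F$ let $\mu_z$ be the minimum of the separating functions. Finitely many of the open sets $\{\mu_z>0\}$ cover $F$. Let $C$ be the intersection of $D$ with the corresponding sets $\{\mu_z\le0\}$. ∎

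Our examples have the form

$$\psi(x)=\max_{1\le i\le p}\ \min_{0\le j\le r}\ell_{ij}(x), \tag{9}$$

with affine $\ell_{ij}$. Such a function is the objective of a problem (P) that satisfies Assumption 1, has $r$ coupling constraints, and has data affine in $x$. Indeed, take $y=(i,\tau)\in\{1,\dots,p\}\times[0,\bar\tau]$ with $\bar\tau$ large, and

$$\phi=\ell_{i0}(x)-\tau,\qquad f^j=\ell_{i0}(x)-\ell_{ij}(x)-\tau. \tag{10}$$

Minima with fewer terms are included by repetition.

**Example.** Let $r\ge1$. Let $\Delta\subset R^n$ be an $n$-simplex with barycentric coordinates $\ell_0,\dots,\ell_n$. Partition $\{0,\dots,n\}$ into $p=\lfloor n/(r+1)\rfloor+1$ nonempty sets $J_i$ of size at most $r+1$. Let $(P_{n,r})$ be the problem on $X=\Delta$ with objective

$$\psi_{n,r}(x)=\max_i m_i(x),\qquad m_i(x)=\min_{j\in J_i}\ell_j(x).$$

Put $\gamma=1/(n+1)$ and

$$S=\{x\in\Delta\mid\psi_{n,r}(x)=0\},\qquad U=\{x\in\Delta\mid\psi_{n,r}(x)<\gamma\},\qquad F=\Delta\setminus U .$$

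The set $S$ is the join of the boundaries of the faces spanned by the $J_i$. It is therefore a sphere of dimension $n-p=h(n,r)-1$. Replacing the coordinate $\ell_j(x)$, $j\in J_i$, by

$$\frac{\ell_j(x)-m_i(x)}{1-\sum_{l=1}^p|J_l|\,m_l(x)} \tag{11}$$

defines a retraction of $U$ onto $S$. The denominator is positive because every $m_l(x)<\gamma$ on $U$.

**Theorem 3.** *Suppose that Assumption 1(i) holds and that (P) has convex data. Then, for every $t\in R$,*

$$\tilde H_j(\{x\in X\mid\psi(x)<t\})=0\qquad\text{for all }j\ge h(n,r).$$

*For all $n,r\ge1$ the bound $h(n,r)$ is best possible.*

*Proof.* The function $\psi$ is upper semicontinuous, so $\{x\in X\mid\psi(x)\ge t\}$ is compact. A singular cycle in the strict level set has compact support $A$, and $\psi\le t'$ on $A$ for some $t'<t$. By Lemma 2, $A$ lies in an $r$-set contained in the strict level set. By Lemma 1 the cycle bounds there if its degree is at least $h(n,r)$. For sharpness, (11) gives $\tilde H_{h(n,r)-1}(U)\ne0$. ∎

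## 4. Necessary and sufficient number of multipliers

We first choose good multipliers in an almost continuous way. Let $\Sigma$ be a compact metric space. A compact set $\Gamma\subset\Sigma\times R^k$ is called *approximable* if each of its neighborhoods contains the graph of a continuous map $\Sigma\to R^k$. By Cellina's approximate selection theorem [2], this holds whenever all sections of $\Gamma$ over points of $\Sigma$ are nonempty and convex.

**Lemma 3.** *Let a function $\bar\psi$ on $X\times\Lambda$ satisfy (iii) and (iv) of Definition 2. Let $E:\Sigma\to X$ and $t:\Sigma\to R$ be continuous, with $\inf_\lambda\bar\psi(E(u),\lambda)<t(u)$ for all $u$. Then there is an approximable set $\Gamma\subset\Sigma\times\Lambda$ on which $\bar\psi(E(u),\lambda)\le t(u)$.*

*Proof.* Suppose that $\bar\psi$ is upper semicontinuous in $x$. A multiplier that satisfies the strict inequality at $u$ also satisfies it near $u$. Combine finitely many such multipliers by a partition of unity. By quasiconvexity, the graph of the resulting map serves as $\Gamma$.

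In the other case, take all $(u,\lambda)$ with $\bar\psi(E(u),\lambda)\le t(u)$. This set is compact and has nonempty convex sections. ∎

The next lemma uses the sets $S,U,F$ of the Example. We write $\Gamma_\lambda=\{x\mid(x,\lambda)\in\Gamma\}$.

**Lemma 4.** *Let $\Gamma\subset S\times R^k$ be approximable.*

*(i) If every $\Gamma_\lambda$ is $s$-separated from every point of $F$, then $h(n,r)\le h(n,s)+k$.*

*(ii) If $\Gamma$ is $s$-separated in $R^{n+k}$ from every point of $F\times R^k$, then $h(n,r)\le h(n+k,s)$.*

*Proof.* Suppose that $B\subset U\times R^k$ is a neighborhood of $\Gamma$ in $\Delta\times R^k$. Then there is a continuous map $x\mapsto(x,\lambda(x))$ from $S$ to $B$. Following it by the projection to $U$ and the retraction (11) gives the identity of $S$. Hence

$$\tilde H_{h(n,r)-1}(B)\ne0. \tag{12}$$

Let $T\subset R^k$ be a cube whose interior contains the projection of $\Gamma$.

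(i) For each $\lambda\in T$, Lemma 2(ii) gives an $s$-set in $U$ whose interior relative to $\Delta$ contains $\Gamma_\lambda$. Since $\Gamma$ is compact, this interior also contains $\Gamma_\mu$ for all $\mu$ near $\lambda$. Take a sufficiently fine triangulation of $T$. Each vertex $v$ then has an $s$-set $C_v\subset U$ such that

$$\Gamma_\mu\subset\operatorname{int}_\Delta C_v\quad\text{for all }\mu\text{ in the closed star of }v. \tag{13}$$

For a closed simplex $\sigma$ of the triangulation, let $C_\sigma$ be the intersection of the $C_v$ over its vertices. Define

$$B=\bigcup_\sigma C_\sigma\times\sigma\subset U\times T .$$

Consider the pairs $(x,\mu)\in\Delta\times\operatorname{int}T$ such that $x\in\operatorname{int}_\Delta C_v$ whenever $\mu$ lies in the closed star of $v$. They form a relatively open set, which lies in $B$ and contains $\Gamma$ by (13). So (12) applies.

Let $B_d$ be the part of the union with $\dim\sigma\le d$, and let $B_{-1}=\emptyset$. These are compact polyhedra, $B_k=B$, and $B_d$ arises from $B_{d-1}$ by attaching the sets $C_\sigma\times\sigma$ along $C_\sigma\times\partial\sigma$. Therefore

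$$H_j(B_d,B_{d-1})\cong\bigoplus_{\dim\sigma=d}H_{j-d}(C_\sigma). \tag{14}$$

If $s\ge1$, then $h(n,s)\ge1$. By Lemma 1 the groups (14) vanish for $j\ge h(n,s)+k$, and hence so does $H_j(B)$.

If $s=0$, then $h(n,s)=0$ and every $C_\sigma$ is convex. The simplices with $C_\sigma\ne\emptyset$ form a subcomplex $T'\subset R^k$. By (14) and the five lemma, the projection $B\to T'$ is an isomorphism in homology. Hence $\tilde H_j(B)=0$ for $j\ge k$.

In both cases (12) gives $h(n,r)-1<h(n,s)+k$.

(ii) Lemma 2(ii), applied in $\Delta\times T$, gives an $s$-set $B\subset U\times T$ that is a neighborhood of $\Gamma$. Compare (12) with Lemma 1 for $N=n+k$. ∎

**Theorem 4.** *Let $n,r\ge1$. If $(P_{n,r})$ has a $(k,s)$-reformulation with error less than $1/(2n+2)$, then*

$$k\ge\Big\lfloor\frac n{s+1}\Big\rfloor-\Big\lfloor\frac n{r+1}\Big\rfloor. \tag{15}$$

*If the reformulation is jointly convex, then*

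$$k\ge\Big\lfloor\frac{n+k}{s+1}\Big\rfloor-\Big\lfloor\frac n{r+1}\Big\rfloor. \tag{16}$$

*Proof.* We have $\inf_\lambda\bar\psi<\gamma/2$ on $S$ and $\bar\psi>\gamma/2$ on $F\times\Lambda$. Lemma 3 gives an approximable set $\Gamma\subset S\times\Lambda$ on which $\bar\psi\le\gamma/2$. By Lemma 2(i), applied to $\bar\psi(\cdot,\lambda)$, each nonempty $\Gamma_\lambda$ is $s$-separated from every point of $F$. Empty sections are trivially separated. Lemma 4(i) now gives (15).

In the jointly convex case, let $\Lambda'\subset\Lambda$ be the convex hull of the projection of $\Gamma$, which is compact. Lemma 2(i), applied on $\Delta\times\Lambda'$, separates $\Gamma$ from each point of $F\times\Lambda'$. A point $(x,\lambda)$ with $\lambda\notin\Lambda'$ is separated from $\Gamma$ by one affine function. Lemma 4(ii) gives (16). ∎

Since a fixed positive error is allowed, these bounds persist under small uniform perturbations of $\psi_{n,r}$. We can now prove the main result.

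**Theorem 5.** *Let $X$ be a convex polytope of dimension $n$, and let $1\le\nu\le n$ and $k,s\ge0$. Let $\mathcal P$ be the class of problems on $X$ that satisfy Assumption 1 and have rank at most $\nu$. The following are equivalent.*

*(i) Condition (A) holds.*

*(ii) Every problem in $\mathcal P$ has an exact $(k,s)$-reformulation.*

*(iii) Every problem in $\mathcal P$ has $(k,s)$-reformulations with compact index set, continuous data and arbitrarily small error.*

*(iv) Every problem in $\mathcal P$ whose lower level is a linear program with $\nu$ coupling constraints, depending on $x$ only through affine right-hand sides, has $(k,s)$-reformulations with arbitrarily small error.*

*The same equivalence holds for jointly convex reformulations, with Condition (B) in place of Condition (A).*

*Proof.* By Theorems 1 and 2, (i) implies (ii) and (iii), in both versions. Each of these implies (iv).

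Assume (iv). Choose a $\nu$-simplex $\Delta\subset X$ and extend its barycentric coordinates to affine functions on $R^n$. Formula (10) with $p=1$ realizes $\psi=\min(\ell_0,\dots,\ell_\nu)$ by a problem of the kind in (iv). Restricting its reformulations to $\Delta$ gives reformulations of $(P_{\nu,\nu})$.

Inequality (15) now reads $k\ge\lfloor\nu/(s+1)\rfloor$, that is, $\nu<(k+1)(s+1)$. This is Condition (A). In the jointly convex case, (16) gives $\nu+k<(k+1)(s+1)$, which is Condition (B). ∎

By Theorem 5, $n$ multipliers always suffice to reach an ordinary problem. A single coupling constraint can force all of them.

**Theorem 6.** *For every $n\ge1$ there is a problem on $X=[-1,1]^n$ that satisfies Assumption 1, has one coupling constraint and data affine in $x$, and has no $(k,0)$-reformulation with $k<n$ and error less than $1/2$.*

*Proof.* Let $K\subset[-1,1]^2$ be the union of the three arcs

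$$g_0(t)=(-t,t^2),\qquad g_1(t)=(t,t^2),\qquad g_2(t)=(t,-t^2),\qquad 0\le t\le1 .$$

Define a continuous map $e$ from the closed unit disc $D$ to $K$ by

$$e(\rho\cos\theta,\rho\sin\theta)=g_j\big(\rho\,|\sin(3\theta/2)|\big)\quad\text{for }\ 2\pi j/3\le\theta\le2\pi(j+1)/3 .$$

Antipodal points of $\partial D$ lie in different sectors, and their parameters $|\sin(3\theta/2)|$ and $|\cos(3\theta/2)|$ do not both vanish. Hence $e(u)\ne e(-u)$ on $\partial D$. The set $K$ contains no segment. By compactness there is $\alpha>0$ such that each segment $[e(u),e(-u)]$, $u\in\partial D$, meets

$$G=\{z\in[-1,1]^2\mid\operatorname{dist}(z,K)\ge\alpha\}.$$

Every $z\in G$ is the origin of a ray that misses $K$. For $z=(z_1,z_2)$, the ray goes up if $z_2>z_1^2$, to the right if $z_1>0$ and $|z_2|<z_1^2$, and down otherwise. Let $d$ be its direction and $d^\perp$ a unit normal. For large $L$ the function

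$$\zeta\mapsto L^{-1}+\langle d,\zeta-z\rangle-L|\langle d^\perp,\zeta-z\rangle|$$

is negative on $K$ and positive at $z$. It is the minimum of two affine functions. A suitable multiple $\chi$ of the maximum of finitely many such functions satisfies $\chi\le0$ on $K$ and $\chi\ge2$ on $G$.

Let $p=\lfloor n/2\rfloor$ and write $x=(x_1,\dots,x_p,x')$ with $x_i\in R^2$ and $x'\in R$. If $n$ is even, the last coordinate and all terms involving it are omitted. Put

$$\psi(x)=\max\{0,\chi(x_1),\dots,\chi(x_p),1-|x'|\}.$$

This has the form (9) with $r=1$. Let $\Sigma$ be the boundary of $D^p\times[-1,1]$, a centrally symmetric $(n-1)$-sphere, and put $E(u)=(e(u_1),\dots,e(u_p),u')$. Then $\psi(E(u))=\psi(E(-u))\le1$.

For each $u\in\Sigma$, the segment $[E(u),E(-u)]$ contains a point $x$ with

$$\psi(x)\ge\psi(E(u))+1. \tag{17}$$

Indeed, if some $u_i\in\partial D$, choose $x$ with $x_i\in G$. Otherwise $|u'|=1$ and $\psi(E(u))=0$, and the midpoint will do.

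Suppose that there is a $(k,0)$-reformulation with $k<n$ and error less than $1/2$. Apply Lemma 3 with $t(u)=\psi(E(u))+1/2$. By the Borsuk–Ulam theorem [8], every continuous map $\Sigma\to R^k$ takes the same value at some pair of antipodal points. Since $\Gamma$ is compact and approximable, it contains two points $(u,\lambda)$ and $(-u,\lambda)$.

As $s=0$, the function $\bar\psi(\cdot,\lambda)$ is convex, so it is at most $\psi(E(u))+1/2$ on $[E(u),E(-u)]$. Then $\psi<\psi(E(u))+1$ on this segment, contrary to (17). ∎

Augmented Lagrangians are usually smooth rather than convex in $x$. For exact reformulations, smoothness leads to the same bound as convexity.

**Theorem 7.** *Let $n,r\ge1$ and $X=\Delta$. In (3), let $\Lambda$ be compact and convex, let $W$ be a compact metric space, and let $\bar\phi$, $\bar f$ and their $x$-gradients be continuous in $(x,\lambda,w)$. Suppose that $\bar\psi(x,\cdot)$ is quasiconvex and that, for some $\kappa>0$,*

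$$\bar\psi(x,\lambda)=\max_{w\in W}\ \min\{\bar\phi,\ \bar\phi-\kappa\bar f^1,\dots,\bar\phi-\kappa\bar f^s\}\quad\text{on }\Delta\times\Lambda. \tag{18}$$

*If $\min_\lambda\bar\psi(x,\lambda)=\psi_{n,r}(x)$ for all $x$ near the barycenter $b$ of $\Delta$, then (15) holds.*

Equation (18) says that the remaining constraints admit a uniform exact penalty. It is automatic for $s=0$.

*Proof.* For small $\rho>0$ and $x\in\Delta$ put

$$\Psi(x,\lambda)=\gamma+\rho^{-1}\big(\bar\psi(b+\rho(x-b),\lambda)-\gamma\big).$$

This function is continuous by (18), and quasiconvex in $\lambda$. Since $\ell_j(b+\rho(x-b))=\gamma+\rho(\ell_j(x)-\gamma)$, we have $\min_\lambda\Psi=\psi_{n,r}$ on $\Delta$.

Define $\Psi'$ in the same way after replacing the $s+1$ functions in (18) by their linearizations in $x$ at $b$. Then $\Psi'(\cdot,\lambda)$ is a maximum of minima of $s+1$ affine functions. By uniform continuity of the gradients, we can fix $\rho$ so that $|\Psi-\Psi'|<\gamma/4$.

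Lemma 3 gives an approximable $\Gamma\subset S\times\Lambda$ on which $\Psi\le\gamma/4$. Thus $\Psi'<\gamma/2$ on $\Gamma$, while $\Psi'>\gamma/2$ on $F\times\Lambda$. Given $(z,\lambda)\in F\times\Lambda$, choose $w$ attaining $\Psi'(z,\lambda)$. Its $s+1$ affine functions, decreased by $\gamma/2$, separate $\Gamma_\lambda$ from $z$. Lemma 4(i) gives (15). ∎

For a fixed penalty parameter, the Lagrangians of [10, 15] fall under Theorem 7 with $k=r$ and $s=0$. So they cannot be exact near $b$ with bounded multipliers when $h(n,r)>r$.

The bound of Theorem 7 is attained for $r=n$. If $(k+1)(s+1)\ge n+1$, write $\psi_{n,n}=\min(\mu_0,\dots,\mu_k)$, where each $\mu_i$ is a minimum of at most $s+1$ barycentric coordinates. For $\lambda$ in the standard $k$-simplex put

$$\bar\psi(x,\lambda)=\max_{0\le i\le k}\Big(\mu_i(x)-\max\{0,1-(k+1)\lambda^i\}^2\Big).$$

Some $\lambda^i$ is at least $1/(k+1)$, so $\bar\psi\ge\psi_{n,n}$, and equality holds at a suitable vertex. The $i$th term is nondecreasing in $\lambda^i$, which gives quasiconvexity. The realization (10) satisfies (18) with $\kappa=1$.

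One case remains open. Among the problems with convex data, $n$ variables and $r$ coupling constraints that satisfy Assumption 1, consider the worst-case number of multipliers needed to reach $s<r$ constraints. It lies between the right-hand side of (15) and $\lfloor n/(s+1)\rfloor$. The upper value is the correct one if $r\ge n$ or $s=0$, and the two bounds are within a factor of two if $r\ge2s+1$. We have not determined it exactly in general for $1\le s<r<n$.
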